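\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}

\begin{document}

\title{A short proof of consistency and optimality for a nonlinear aggregation classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the two main theorems of Cholaquidis, Fraiman, Kalemkerian and Llop on the nonlinear aggregation of $M$ classifiers. The first says that the aggregated rule inherits consistency and rates of convergence from the experts, and the second that it is asymptotically no worse than any of them. Both follow from one lemma, whose proof needs only Markov's inequality. The bounds are explicit, hold for all sample sizes, and do not require the nondegeneracy assumptions of the original statements.
\end{abstract}

\section{Introduction}

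A natural way to combine several classifiers, or experts, is to label a new point by a majority vote among the observations that the experts classify as they classify that point. This idea is due to Mojirsheibani \cite{moj99}, who later allowed a few experts to disagree \cite{moj02}. Biau et al.\ \cite{cobra} carried it over to regression. Other variants have been studied by Balakrishnan and Mojirsheibani \cite{bm}, Fischer and Mougeot \cite{fm}, and Mojirsheibani and Pouliot \cite{mp}.

For data in a metric space, Cholaquidis et al.\ \cite{cfkl} considered the rule in which a fixed proportion $\alpha$ of the experts may disagree, and proved two theorems by separate arguments. For consistency and rates, they bound the probability that the rule differs from the Bayes rule. To do so they condition on the agreement of the consistent experts, study the limit of the class probabilities among the voters, and apply Hoeffding's inequality. The same argument appears in their earlier version \cite{cfkl14}, and we know of no other proof. For optimality, they expand the two types of error cell by cell, in three cases, and handle the tied cells with the Berry--Esseen theorem.

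We obtain both theorems from one computation, by measuring sets with $|2\eta-1|\,d\mu$ instead of the law $\mu$ of the data, where $\eta$ is the regression function. This single measure gives the excess risk of the experts, the cost of a wrong vote, and the expected margin of the vote. The key observation is that, outside the set where some consistent expert differs from the Bayes rule, the voters of a point are exactly the points in its Bayes class. The margin lost on the exceptional set is at most the total excess risk of those experts, so no limiting argument is needed. Ties cost nothing and need no separate study.

The tools are classical. The formula for the excess risk can be found in Devroye et al.\ \cite[Theorem 2.2]{dgl}. Integrating a pointwise exponential bound in that formula is the method that Audibert and Tsybakov \cite[Lemma 3.1]{at} use for plug-in rules. Our tail bound is a case of Hoeffding's inequality \cite{hoeff}, which we reprove with the product familiar from Kelly's betting scheme \cite{kelly}. When $\alpha=0$ the rule is a majority vote on finitely many cells, for which exponential and square root rates are known (see Glick \cite{glick} and Devroye et al.\ \cite[Chapter 27]{dgl}), so we claim no novelty for the estimate behind the optimality theorem. Our contribution is to show that the same computation proves the consistency theorem, where the sets of voters overlap.

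Section \ref{setup} recalls the rule and fixes the notation. Section \ref{results} states the two theorems and compares them with those in \cite{cfkl}. The Appendix contains the proofs, which use no result from the works cited above.

\section{The setup}\label{setup}

Let $\mathcal F$ be a complete separable metric space, and let $(X,Y)$, $(X_1,Y_1),\dots,(X_n,Y_n)$ be iid pairs in $\mathcal F\times\{0,1\}$. We write $\mu$ for the law of $X$, and
\[
\eta(x)=\mathbb P(Y=1|X=x),\qquad g^*(x)=\mathbb I_{\{\eta(x)>1/2\}},\qquad L^*=\mathbb P(g^*(X)\ne Y).
\]
The first $k$ observations, $\mathcal D_k$, serve to train $M$ measurable experts $g_{mk}:\mathcal F\to\{0,1\}$, and we put $\mathbf{g_k}=(g_{1k},\dots,g_{Mk})$. The other $l=n-k\ge1$ observations, $\mathcal E_l$, take part in the vote. For $0\le\alpha<1$, the set of voters of a point $x$ is
\begin{equation}\label{voters}
N(x)=\big\{z:\ g_{mk}(z)=g_{mk}(x)\text{ for at least }(1-\alpha)M\text{ indices }m\big\},
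\end{equation}
and the aggregated classifier is
\begin{equation}\label{rule}
g_T(x,\alpha)=\mathbb I_{\{S(x)>0\}},\qquad S(x)=\sum_{j=k+1}^n(2Y_j-1)\,\mathbb I_{\{X_j\in N(x)\}}.
\end{equation}
This is the rule of \cite{cfkl} with the denominator cleared: $S(x)>0$ exactly when the average label of the $X_j\in N(x)$ exceeds $1/2$, an empty average being $0$. We abbreviate $g_T(x)=g_T(x,0)$.

Put $\mathbb P_{\mathcal D_k}=\mathbb P(\cdot|\mathcal D_k)$. For a classifier $g$ built from the sample, let
\[
L_k(g)=\mathbb P_{\mathcal D_k}(g(X)\neq Y).
\]
As in \cite{cfkl}, this risk is an average over both $(X,Y)$ and $\mathcal E_l$. Finally, define
\[
\lambda(dx)=|2\eta(x)-1|\,\mu(dx),\qquad G_i=\{x:g^*(x)=i\},\qquad \gamma_i=\lambda(G_i),\qquad i=0,1.
\]
Given $X=x$, the probability of the label $g^*(x)$ exceeds that of the other label by $|2\eta(x)-1|$. Since $(X,Y)$ is independent of the sample, integrating over $x$ gives
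\begin{equation}\label{excess}
L_k(g)-L^*=\int\mathbb P_{\mathcal D_k}\big(g(x)\ne g^*(x)\big)\,\lambda(dx).
\end{equation}

\section{Asymptotic results}\label{results}

The first result bounds the excess risk of the aggregated rule in terms of that of $R$ experts. The remaining $M-R$ experts are arbitrary.

\begin{thm}\label{consistency}
Let $\alpha\in[0,1/2)$ and $(1-\alpha)M\le R\le M$. There is a constant $C>0$, depending only on the law of $(X,Y)$, such that for all $k$ and $l$,
\begin{equation}\label{main}
0\le L_k\big(g_T(\cdot,\alpha)\big)-L^*\le 5\sum_{m=1}^R\big(L_k(g_{mk})-L^*\big)+\exp(-Cl).
\end{equation}
In particular:
\begin{itemize}
\item[a)] If $g_{mk}(X)\to g^*(X)$ in probability as $k\to\infty$, for $m=1,\dots,R$, then
\[
\lim_{\min\{k,l\}\to\infty}L_k\big(g_T(\cdot,\alpha)\big)=L^*
\]
in mean and in probability. The limit is almost sure if $\mathbb P_{\mathcal D_k}(g_{mk}(X)\ne g^*(X))\to0$ almost surely for these $m$.
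\item[b)] If $\mathbb P_{\mathcal D_k}(g_{mk}(X)\ne g^*(X))=\mathcal O(\beta_{mk})$ for $m=1,\dots,R$, then
\[
L_k\big(g_T(\cdot,\alpha)\big)-L^*=\mathcal O\Big(\max\big\{\exp(-Cl),\beta_{1k},\dots,\beta_{Rk}\big\}\Big),
\]
where $\mathcal O$ has the same meaning (almost sure, in probability or in mean) as in the hypothesis.
\end{itemize}
\end{thm}

\begin{rmk}
Parts a) and b) are Theorem 1 of \cite{cfkl}. That theorem also assumes $\mathbb P(Y=i|g^*(X)=i)>1/2$ for $i=0,1$, which means $\gamma_0,\gamma_1>0$ and is not needed here. Inequality (\ref{main}) shows moreover that it is enough for the risks of the $R$ experts to converge to $L^*$.
\end{rmk}

The second result concerns $\alpha=0$ and assumes nothing about the experts. For $\nu\in\mathbb C=\{0,1\}^M$, let
\[
p_\nu=\mathbb P_{\mathcal D_k}\big(\mathbf{g_k}(X)=\nu,\,Y=1\big)-\mathbb P_{\mathcal D_k}\big(\mathbf{g_k}(X)=\nu,\,Y=0\big).
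\]
Set $K_1=\frac12\min\{p_\nu^2:p_\nu\ne0\}$, with $K_1=1$ if every $p_\nu$ vanishes.

\begin{thm}\label{optimality}
For all $k$ and $l$ and every $m=1,\dots,M$,
\begin{itemize}
\item[1)] $L_k(g_T)-L_k(g_{mk})\le 2^M(el)^{-1/2}$;
\item[2)] $L_k(g_T)-L_k(g_{mk})\le\exp(-K_1l)$.
\end{itemize}
Moreover, $\lim_{l\to\infty}L_k(g_T)$ exists and is at most $\min_{1\le m\le M}L_k(g_{mk})$.
\end{thm}

\begin{rmk}\label{constant}
\begin{itemize}
\item[a)] This is Theorem 2 of \cite{cfkl} with explicit constants. There, part 2) is stated under the assumption $(\mathcal H)$ that no $p_\nu$ vanishes, which is not needed here.
\item[b)] The statement in \cite{cfkl} does not specify $K_1$, but its proof takes $K_1=2\min\{p_\nu^2:p_\nu\neq0\}$. That value is too large: even under $(\mathcal H)$, the bound $\mathcal O_k(\exp(-K_1l))$ fails in general if our factor $1/2$ is replaced by any larger number. An example is given at the end of the Appendix.
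\end{itemize}
\end{rmk}

\section{Concluding remarks}

\begin{itemize}
\item Consistency and optimality come from the same bound on a majority vote. For the first, the sets of voters are close to the two Bayes classes. For the second, they are the points of $\{0,1\}^M$.
\item The conditions on $R$ and $\alpha$ are used only in a count of agreements. They ensure that, where the $R$ experts follow the Bayes rule, two points vote for each other if and only if they lie in the same Bayes class.
\item The metric plays no role, so the results hold on any measurable space.
\end{itemize}

\section{Appendix: Proof of results}

We fix $\mathcal D_k$. The experts are then nonrandom functions, and the joint law of $\mathcal E_l$ and $(X,Y)$ is unchanged. Both theorems rest on the next lemma, in which the sets of voters need not be those in (\ref{voters}).

\begin{lem}\label{vote}
Let $N(x)$, $x\in\mathcal F$, be nonrandom sets such that $\{(x,z):z\in N(x)\}$ is measurable, and let $g=\mathbb I_{\{S>0\}}$ with $S$ as in (\ref{rule}). For $x\in G_i$, put
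\[
\Delta(x)=\lambda\big(N(x)\cap G_i\big)-\lambda\big(N(x)\setminus G_i\big).
\]
Then, writing $t_+=\max\{t,0\}$,
\[
0\le L_k(g)-L^*\le\int\exp\big(-l\,\Delta(x)_+^2/2\big)\,\lambda(dx).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{vote}]
Fix $x\in G_i$. The votes
\[
V_j=(2i-1)(2Y_j-1)\,\mathbb I_{\{X_j\in N(x)\}},\qquad j=k+1,\dots,n,
\]
are iid with values in $\{-1,0,1\}$. Their mean is $\Delta=\Delta(x)$, because $(2i-1)(2\eta-1)$ equals $|2\eta-1|$ on $G_i$ and $-|2\eta-1|$ elsewhere. If $g(x)\ne g^*(x)$, then $\sum_jV_j\le0$. By (\ref{excess}), it is therefore enough to show that
\[
\mathbb P_{\mathcal D_k}\Big(\sum_jV_j\le0\Big)\le\exp(-l\Delta_+^2/2).
\]
This is trivial if $\Delta\le0$ or $\Delta=1$. Otherwise, the positive variable $\prod_j(1-\Delta V_j)$ has mean $(1-\Delta^2)^l$. When $\sum_jV_j\le0$, each factor $1-\Delta$ can be paired with its own factor $1+\Delta$. There are at most $l/2$ pairs, so the product is at least $(1-\Delta^2)^{l/2}$. By Markov's inequality, the probability is at most $(1-\Delta^2)^{l/2}\le\exp(-l\Delta^2/2)$.
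\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
Let
\[
B=\bigcup_{m=1}^R\{x:g_{mk}(x)\ne g^*(x)\},\qquad \varepsilon=\sum_{m=1}^R\big(L_k(g_{mk})-L^*\big).
\]
By (\ref{excess}), $\lambda(B)\le\varepsilon$. Take $x\in G_i\setminus B$ and $z\notin B$. If $z\in G_i$, at least $R\ge(1-\alpha)M$ experts give $x$ and $z$ the same label, so $z\in N(x)$. If $z\notin G_i$, at most $M-R\le\alpha M<(1-\alpha)M$ do, so $z\notin N(x)$. Thus $N(x)$ and $G_i$ coincide outside $B$, and
\[
\Delta(x)=\gamma_i-\lambda\big(G_i\setminus N(x)\big)-\lambda\big(N(x)\setminus G_i\big)\ge\gamma_i-\varepsilon.
\]
In the integral of Lemma \ref{vote}, the set $B$ contributes at most $\varepsilon$. The set $G_i\setminus B$ contributes at most $2\varepsilon$ if $\gamma_i\le2\varepsilon$. Otherwise $\Delta\ge\gamma_i/2$ on this set, and it contributes at most $\gamma_i\exp(-l\gamma_i^2/8)$. Hence
\[
0\le L_k\big(g_T(\cdot,\alpha)\big)-L^*\le5\varepsilon+\sum_{i=0}^1\gamma_i\exp(-l\gamma_i^2/8).
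\]
Since $\gamma_0+\gamma_1\le1$, this gives (\ref{main}) with $C=\frac18\min\{\gamma_i^2:\gamma_i>0\}$, or with $C=1$ if both $\gamma_i$ vanish. Parts a) and b) follow because $\lambda\le\mu$, so that (\ref{excess}) gives $\varepsilon\le\sum_{m=1}^R\mathbb P_{\mathcal D_k}(g_{mk}(X)\ne g^*(X))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimality}]
Apply Lemma \ref{vote} on the space $\mathbb C$ to the pair $(\mathbf{g_k}(X),Y)$ and its copies $(\mathbf{g_k}(X_j),Y_j)$, $j>k$, with $N(\nu)=\{\nu\}$. The resulting rule, evaluated at $\mathbf{g_k}(X)$, is $g_T(X)$. For this pair, $\Delta(\nu)=\lambda(\{\nu\})=|p_\nu|$. If $L_k^*$ denotes its Bayes risk, we get
\[
0\le L_k(g_T)-L_k^*\le\sum_{\nu\in\mathbb C}|p_\nu|\exp(-lp_\nu^2/2).
\]
Every expert is a function of $\mathbf{g_k}$, so $L_k^*\le L_k(g_{mk})$ for all $m$. Now 1) follows from $\max_{t\ge0}t\exp(-lt^2/2)=(el)^{-1/2}$, and 2) from $\sum_\nu|p_\nu|\le1$. The display also shows that $L_k(g_T)\to L_k^*$ as $l\to\infty$.
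\end{proof}

The theorems are now proved. The example below serves only to justify our value of $K_1$.

\begin{proof}[Proof of Remark \ref{constant} b)]
Take $\mathcal F=\{0,1\}$, $M=1$, $g_{1k}(x)=x$ and $0<\delta<1/2$. Let $(X,Y)$ equal $(1,1)$, $(1,0)$ and $(0,0)$ with probabilities $a=1/2$, $b=1/2-\delta$ and $\delta$. Then $p_1=\delta$ and $p_0=-\delta$, so $(\mathcal H)$ holds and $g_{1k}=g^*$. By (\ref{excess}),
\[
L_k(g_T)-L_k(g_{1k})\ge\delta\,\mathbb P(S(1)=0).
\]
The $l$ terms of $S(1)$ equal $1$, $-1$ and $0$ with probabilities $a$, $b$ and $\delta$. The weight of a sequence with sum zero does not change if $a$ and $b$ are both replaced by $\sqrt{ab}$. Normalizing these new weights gives
\[
\mathbb P(S(1)=0)=\rho^{\,l}\,\mathbb P(U_l=0),\qquad\rho=\delta+2\sqrt{ab}=\delta+\sqrt{1-2\delta},
\]
where $U$ is a symmetric random walk with steps in $\{-1,0,1\}$. For even $l$, symmetry and the Cauchy--Schwarz inequality yield
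\[
\mathbb P(U_l=0)=\sum_{|u|\le l/2}\mathbb P(U_{l/2}=u)^2\ge\frac1{l+1}.
\]
A bound $\mathcal O_k(\exp(-Kl))$ therefore forces $K\le-\log\rho=\delta^2/2+\mathcal O(\delta^3)$. For any $c>1/2$, this excludes $K=c\min_\nu p_\nu^2=c\delta^2$ when $\delta$ is small.
\end{proof}

\end{document}
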